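# Minimax Dynamic Regret with Exact Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

For convex losses with functional variation $V_T$, the dynamic regret $T^{2/3}V_T^{1/3}$ is usually called minimax optimal, as is $\sqrt{TV_T}$ for exponentially concave and strongly convex losses. The lower bounds behind these claims use noisy gradients. We determine the rate when the learner observes the exact value and gradient at the point it plays. In every fixed dimension $d\ge3$, it is

$$T^{\frac{d-1}{3d+1}}\,V_T^{\frac{2d+2}{3d+1}}$$

up to logarithmic factors, for both convex and exponentially concave losses. The exponent of $T$ is $1/5$ in dimension three and is always below $1/3$. The rate can be attained without prior knowledge of $V_T$. For strongly convex losses we obtain $T^{1/5}V_T^{4/5}$, and show that $1/5$ is the best exponent valid in all dimensions.

## 1. Introduction

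In online convex optimization (Zinkevich, 2003), a learner picks a point $w_t$ from a convex set $\Omega\subset\mathbb R^d$ in each of $T$ rounds and pays $f_t(w_t)$, where $f_t$ is a convex function chosen by an adversary. We study the usual first-order model. After round $t$, the learner sees the value of $f_t$ and a subgradient $g_t$ at $w_t$, without noise, and nothing else.

When the losses drift, a fixed decision is a poor benchmark. Performance is then measured by the *dynamic regret*

$$\text{D-Regret}(T)=\sum_{t=1}^T\big(f_t(w_t)-f_t^*\big),\qquad f_t^*=\min_{w\in\Omega}f_t(w),$$

and the drift by the *functional variation*

$$V_T=\sum_{t=2}^T\max_{w\in\Omega}|f_t(w)-f_{t-1}(w)|.$$

Given a bound on $V_T$, Besbes et al. (2015) obtained $O(T^{2/3}V_T^{1/3})$ for convex losses and $\tilde O(\sqrt{TV_T})$ for strongly convex losses. Zhang et al. (2018), whose paper is our starting point, showed that strongly adaptive algorithms reach these rates, up to logarithms, without such a bound. They also extended the second rate to exponentially concave (exp-concave) losses.

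Zhang et al. work with exact gradients, but the lower bounds they cite for optimality assume noise. The distinction matters: a learner who sees all of $f_t$ has regret $O(1+V_T)$ by playing the previous minimizer. We show that one exact gradient per round leads to a third rate, whose exponent depends on the dimension. Put

$$a_d=\frac{d-1}{3d+1}.$$

Our contributions, for fixed $d$ and $1\le V_T\le T$, are as follows.

- We give a deterministic algorithm with dynamic regret $\tilde O(T^{a_d}V_T^{1-a_d})$ for all Lipschitz convex losses. A randomized version needs no knowledge of $V_T$.
- For every $d\ge3$, we prove a matching lower bound against randomized learners.
- The lower bound also holds for exp-concave losses, so exp-concavity does not improve the rate.
- For strongly convex losses and $d\ge 3$, the optimal exponent of $T$ lies between $\frac{d-1}{5d+3}$ and $\frac15$.

**Table 1.** The exponent $a$ in the regret $T^aV_T^{1-a}$, for fixed $d\ge3$.

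| Losses | Zhang et al. (2018) | Upper bound here | Lower bound here |
|---|---|---|---|
| Convex | $2/3$ | $\frac{d-1}{3d+1}$ | $\frac{d-1}{3d+1}$ |
| Exp-concave | $1/2$ | $\frac{d-1}{3d+1}$ | $\frac{d-1}{3d+1}$ |
| Strongly convex | $1/2$ | $1/5$ | $\frac{d-1}{5d+3}$ |

The convex upper bound is also tight for $d=1$, where $a_1=0$. We do not know whether it is tight for $d=2$.

## 2. Related Work

### 2.1 Static and Adaptive Regret

Against a fixed comparator, the regret is $O(\sqrt T)$ for convex losses (Zinkevich, 2003) and logarithmic for exp-concave and strongly convex losses (Hazan et al., 2007). Adaptive algorithms achieve these bounds on every interval, up to logarithms (Hazan and Seshadhri, 2009; Daniely et al., 2015). They can be run with one gradient per round (Wang et al., 2018), so the bounds of Zhang et al. (2018) are available in our model.

### 2.2 Dynamic Regret

To our knowledge, the rates of Zhang et al. (2018) are still the best stated in terms of $T$ and $V_T$ for these three nonsmooth classes. Better bounds are known under further assumptions. Jadbabaie et al. (2015) use the variation of the gradients. Zhao and Zhang (2021) obtain $O(1+V_T)$ for smooth and strongly convex losses with several queries per round. Baby and Wang (2019) obtain a $T^{1/3}$ rate for forecasting with the squared loss.

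Other work measures the path length of the minimizers (Yang et al., 2016) or of arbitrary comparators (Baby and Wang, 2021; Wang et al., 2026). For convex losses, the minimizers can have path length of order $T$ while $V_T\le1$, so those results do not answer our question.

### 2.3 Cutting Planes

The center-of-gravity method minimizes a fixed convex function with $O(d\log(1/\epsilon))$ queries (Levin, 1965; Newman, 1965). Recent methods also keep the total suboptimality of the queries small (Gollapudi et al., 2021; Cai et al., 2026; Sakaue, 2026). Each fresh run still costs at least a constant, so periodic restarts lead to bounds of order $\sqrt{TV_T}$.

**Discussions.** Several of our ingredients are borrowed.

- Line searches were combined with cutting planes by Bubeck and Lee (2016), and querying between the current iterate and a proposed point appears in Cutkosky (2019).
- Searching in small steps because overshooting is expensive is familiar from pricing (Kleinberg and Leighton, 2003).
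- We learn convex sets with Winnow (Littlestone, 1988), using geometric features as in Maass and Warmuth (1998).
- Randomly scheduled tests for change come from Auer et al. (2019) and Wei and Luo (2021).
- Perturbing disjoint caps of a convex body is the classical way to bound its metric entropy from below (Dudley, 1974).

The new steps are to charge each overshoot to a prediction mistake about a sublevel set, and to construct losses that visit all the caps with very little variation.

## 3. A Cautious Cutting-Plane Algorithm

We use the following assumption throughout.

**Assumption 1.** The set $\Omega$ is compact and convex, has nonempty interior and diameter at most $1$, and contains $0$. Each $f_t$ is convex and $1$-Lipschitz, and $\|g_t\|\le1$. The functions and the rule selecting subgradients are fixed before play. The horizon $T\ge3$ is known.

A gradient bound $G$ and a diameter $B$ are handled by rescaling, which turns $T^aV_T^{1-a}$ into $(GBT)^aV_T^{1-a}$. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $d$, possibly exponentially. The symbol $\tilde O$ hides such constants and powers of $\log T$.

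### 3.1 Motivation

This subsection is informal. Suppose the learner re-solves the problem every $\tau$ rounds. Lagging behind the drift costs about $\tau V_T$. The queries have a further cost, because the loss may rise steeply just beyond the minimizer. If the learner walks toward each query point in steps of $1/\tau$ and stops when the slope turns positive, it overshoots by about $1/\tau$. The total is $\tau V_T+T/\tau^2$.

The learner can do better by remembering where the loss rises. Moving a steep wall by $h$ costs the adversary variation $h$, and a convex set can be learned to accuracy $h$ with about $h^{-(d-1)/2}$ mistakes. If the learner slows down near predicted walls, an overshoot above $h/\tau$ requires a mistake at accuracy $h$. This suggests the bound

$$\tau V_T+\frac{h^{-(d-1)/2}\,V_T}{\tau}+\frac{hT}{\tau^2},$$

whose minimum over $h$ and $\tau$ has order $T^{a_d}V_T^{1-a_d}$.

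### 3.2 Cautious Cutting Planes (CCP)

We first define the *predictor at accuracy* $h\in(0,1]$. Fix an $(h/8)$-net of the unit sphere with $O(h^{-(d-1)})$ points. Let $\mathcal H$ consist of the inequalities $\langle u,w\rangle\le b$, where $u$ is in the net and $b\in[-1,1]$ is a multiple of $h/4$. Then $|\mathcal H|=O(h^{-d})$.

Each inequality has a weight, initially $1$. The predictor's *region* $S$ is the set of $w\in\Omega$ at which the violated inequalities have total weight at most $|\mathcal H|$. This set is closed. The predictor accepts two kinds of correction, which are the updates of Winnow.

- An *inside correction*, at a point $w\in\Omega\setminus S$, sets to zero the weights of the inequalities violated by $w$.
- An *outside correction*, at a point $w\in S$, doubles those weights.

**Lemma 1.** There is an integer $M(h)\le Ch^{-(d-1)/2}\log(2/h)$ with the following property. Let $\mathcal K\subseteq\Omega$ be nonempty, compact and convex. Suppose a fresh predictor receives inside corrections only in $\mathcal K$, and outside corrections only at distance more than $h$ from $\mathcal K$. Then it receives at most $M(h)$ corrections.

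The algorithm has one parameter, an integer $\tau\ge2$. Define

$$J=\lceil\log_2T\rceil,\qquad \kappa=\lceil3d\log T\rceil,\qquad K=\min\Big\{J,\Big\lceil\tfrac4{d-1}\log_2\tau\Big\rceil\Big\},$$

where $4/(d-1)=\infty$ if $d=1$. For $k=1,\dots,K$, the algorithm keeps a predictor $E^k$ at accuracy $h_k=2^{-k}$, with region $S^k$.

> **Algorithm 1: CCP$(\tau)$**
>
> Set $y=0$. Repeat the following *cycle* until the rounds run out: set $U=\Omega$ and perform $\kappa$ *line searches*, each consisting of Steps 1–4.
>
> 1. Let $z$ be the centroid of $U$, and let $\gamma(\ell)=y+\ell(z-y)$. Let $\mu_0=0$. For $1\le k\le K$, let $\mu_k$ be the largest $\ell\in[0,1]$ with $\gamma(\ell)\in S^k$, or $0$ if there is none. Define $\rho(\ell)=\max\{1/T,\ \min_{0\le k\le K}|\ell-\mu_k|\}$. Set $\ell=0$.
> 2. Let $\ell'=\min\{1,\ \ell+\rho(\ell)/\tau\}$. Play $w_t=\gamma(\ell')$, and put $\eta_t=\ell'-\ell$ and $\sigma_t=\langle g_t,z-y\rangle$. If $\sigma_t\le0$ and $\ell'<1$, set $\ell=\ell'$ and repeat this step in the next round.
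> 3. For each $k\ge1$ with $\tau\sigma_t\eta_t>4h_k$, correct $E^k$. If $\mu_k<\ell$, give an inside correction at $\gamma(\ell)$. Otherwise give an outside correction at $\gamma(\mu_k)$. Restart $E^k$ once it has received $M(h_k)+1$ corrections.
> 4. Set $y=\gamma(\ell)$ and $U=\{w\in U:\langle g_t,w-z\rangle\le0\}$.

Section 5.1 verifies that the corrections in Step 3 are legal. We call the point $\gamma(\ell)$ at the start of round $t$ the *anchor* $y_t$. In the last round of a line search $y_{t+1}=y_t$, and in every other round $y_{t+1}=w_t$.

The algorithm uses no function values. Each line search requires one centroid computation and sorting $O(h_K^{-d})$ crossing points. For $\tau=O(T^{a_d})$, the sorting takes $\tilde O(T^{4/3})$ operations.

### 3.3 Theoretical Guarantees

Cycles are short, and each one contains a nearly optimal play.

**Lemma 2.**

1. Every cycle lasts at most $L(\tau)=3\kappa\tau(J+1)^2$ rounds.
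2. For every complete cycle and every $u\in\Omega$, some round $t$ of the cycle has $f_t(w_t)\le f_t(u)+1/T$.

We will later run the algorithm on subsequences, so we state its regret for any number of rounds up to $T$.

**Theorem 1.** Run CCP$(\tau)$ on $n\le T$ functions whose variation is at most $W-1$. Then

$$\text{D-Regret}(n)\le C\tau W\log^3T+4n\,\tau^{-2-4/(d-1)}.$$

Strong convexity limits how far the anchor can travel, which gives a second bound for the same algorithm.

**Theorem 2.** If in addition every $f_t$ is $\lambda$-strongly convex, then

$$\text{D-Regret}(n)\le C\tau W\log^3T+\frac{Cn}{\lambda\tau^4}.$$

## 4. From Cautious Search to Minimax Rates

We first remove the need to tune $\tau$, and then treat the three classes of losses.

### 4.1 Known-to-Unknown Conversion

Suppose that, on some class of losses and for some $a\in(0,1)$, CCP$(\tau)$ satisfies

$$\text{D-Regret}(n)\le C_0\big(\tau W+n\tau^{1-1/a}\big)\log^3T\tag{1}$$

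for all $\tau\ge2$ and $n\le T$. Theorem 1 gives (1) with $a=a_d$ when $d\ge2$. Theorem 2 gives it with $a=1/5$ and with $C_0$ depending on $\lambda$.

For $j=0,\dots,J$, define

$$\tau_j=\lceil2(T/2^j)^a\rceil,\qquad R_j=2^j\tau_j,\qquad b_j=2(J+1)L(\tau_j).$$

The value $\tau_j$ suits variation $2^j$. We start with the smallest guess, and occasionally wake faster copies to measure the regret of the slower ones.

> **Algorithm 2: Audited CCP**
>
> Run stages $i=0,1,\dots$ as follows.
>
> 1. Start fresh copies $\mathcal A_j$ of CCP$(\tau_j)$ for $j=i,\dots,J$. Divide time into *frames* of $J-i+1$ rounds, owned by $\mathcal A_i,\dots,\mathcal A_J$ in this order.
> 2. Group the frames into *$j$-slots* of $2L(\tau_j)$ frames. In each $j$-slot, $\mathcal A_j$ is awake with probability $q_j=2^{i-j}$, independently of everything else.
> 3. An awake copy takes its next step in each round it owns. A sleeping copy keeps its state, and its round repeats the point played by $\mathcal A_i$ in that frame.
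> 4. At the end of a $j$-slot $I$ in which $\mathcal A_j$ was awake, with $j>i$, let $\hat f_I$ be the smallest loss that $\mathcal A_j$ observed in $I$. Sum $f_t(w_t)-\hat f_I$ over the rounds of $I$ owned by $\mathcal A_i,\dots,\mathcal A_{j-1}$, and let $\hat X_I$ be this sum clipped to $[0,b_j]$.
> 5. End the stage if, for some $j$, the sum of the $\hat X_I$ over the awake $j$-slots of this stage exceeds $C_*q_jR_j\log^9T$.

**Theorem 3.** Suppose (1) holds, and let $C_*$ be large enough in terms of $d$ and $C_0$. With probability at least $1-1/T$, Algorithm 2 satisfies

$$\text{D-Regret}(T)=\tilde O\big(T^a(1+V_T)^{1-a}\big).$$

The regret never exceeds $T$, so the same bound holds in expectation.

### 4.2 Convex Functions

**Corollary 4.** Let $1\le V\le T$ and $V_T\le V$. With $\tau=\lceil2(T/V)^{a_d}\rceil$, Algorithm 1 has dynamic regret $O(T^{a_d}V^{1-a_d}\log^3T)$. Without any knowledge of $V_T$, expected dynamic regret $\tilde O(T^{a_d}(1+V_T)^{1-a_d})$ is attainable.

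The first statement follows by substitution in Theorem 1. The second follows from Theorem 3 when $d\ge2$, and from Theorem 1 with $\tau=2$ when $d=1$.

The next theorem shows that this rate is optimal. Let $\Gamma=1$ if $d\ge4$, and $\Gamma=\log^5T$ if $d=3$. Constants in the lower bounds may also depend on $\Omega$.

**Theorem 5.** Let $d\ge3$, let $\Omega$ be any domain satisfying Assumption 1, let $T$ be sufficiently large, and let $1\le V\le T$. For every randomized learner, even one that knows $V$, there is a sequence of convex losses with $V_T\le V$ and

$$\mathbb E\big[\text{D-Regret}(T)\big]\ge c\,T^{a_d}V^{1-a_d}/\Gamma.$$

This remains true if the learner observes the germ of $f_t$ at $w_t$, that is, all local information about $f_t$ there.

In every dimension the regret is also $\Omega(V)$. To see this, use the losses $\pm\frac12\langle e_1,w\rangle$ with independent signs for $\lfloor V\rfloor$ rounds, and then repeat the last one. Hence Corollary 4 is tight up to logarithms for all $d\ne2$.

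The polynomial dependence on $T$ comes entirely from paying for the queries. Given one free gradient query per round, the learner can query $w_t$ and play the anchor $y_t$. By (5) below with $\tau=2$, its regret is then $O(d(1+V_T)\log^3T)$.

### 4.3 Exponentially Concave Functions

A function $f$ is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave. Such functions are convex, so Corollary 4 applies and improves the rate $\sqrt{TV_T}$ polynomially. No further improvement is possible.

**Theorem 6.** For every $\alpha>0$, Theorem 5 holds with $\alpha$-exp-concave losses and with constants that also depend on $\alpha$.

### 4.4 Strongly Convex Functions

**Theorem 7.** Fix $\lambda\in(0,1/2]$. For $\lambda$-strongly convex losses, expected dynamic regret $\tilde O(T^{1/5}(1+V_T)^{4/5})$ is attainable without knowledge of $V_T$, with a constant depending on $\lambda$. Conversely, Theorem 5 holds for $\lambda$-strongly convex losses with $a_d$ replaced by $\frac{d-1}{5d+3}$.

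The upper bound follows from Theorems 2 and 3. The lower bound is proved in Section 5.4.

## 5. Analysis

### 5.1 Proof of Theorem 1

**Movement of the anchor.** Let $v_t=\|f_{t+1}-f_t\|_\infty$ for $t<n$, and let $v_n=0$. If $t$ is not the last round of its line search, then $\sigma_t\le0$ and convexity gives

$$f_t(y_t)-f_t(y_{t+1})\ge\langle g_t,y_t-w_t\rangle=|\sigma_t|\eta_t.$$

In a last round the left side is zero. Define

$$\omega_t=v_t+f_t(y_t)-f_t(y_{t+1})\ \ge\ v_t,\qquad \omega(I)=\sum_{t\in I}\omega_t.$$

Telescoping shows that $\sum_t\big(f_t(y_t)-f_t(y_{t+1})\big)\le1+2\sum_tv_t$. Also $|f_{t+1}(y_{t+1})-f_t(y_t)|\le\omega_t$. Hence, for any interval $I$ and any $t,t'\in I$,

$$\sum_{r=1}^n\omega_r\le3W,\qquad\|f_t-f_{t'}\|_\infty\le\omega(I),\qquad|f_t(y_t)-f_{t'}(y_{t'})|\le\omega(I).\tag{2}$$

Next, the played point is never much better than the anchor:

$$f_t(y_t)-f_t(w_t)\le\begin{cases}1/T&\text{if $t$ is the first round of a line search,}\\ 2\omega_{t-1}&\text{otherwise.}\end{cases}\tag{3}$$

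The first case holds because $\eta_t=1/(\tau T)$. In the second case $y_t=w_{t-1}$. The previous step was not truncated and $\rho$ is $1$-Lipschitz, so $\eta_t\le(1+1/\tau)\eta_{t-1}\le2\eta_{t-1}$. By convexity of $f_{t-1}$,

$$f_t(y_t)-f_t(w_t)\le2v_{t-1}+f_{t-1}(w_{t-1})-f_{t-1}(w_t)\le2v_{t-1}+|\sigma_{t-1}|\eta_t\le2\omega_{t-1}.$$

**Regret of the anchors.** Let $I$ be a complete cycle, let $r\in I$, and let $u$ minimize $f_r$. Take $t\in I$ from Lemma 2(2). By (2) and (3),

$$f_r(y_r)\le f_t(y_t)+\omega(I)\le f_t(w_t)+3\omega(I)+\frac1T\le f_r^*+4\omega(I)+\frac2T.\tag{4}$$

An incomplete last cycle contributes at most $L(\tau)$. Summing (4) therefore gives

$$\sum_{t=1}^n\big(f_t(y_t)-f_t^*\big)\le12L(\tau)W+2+L(\tau)\le15L(\tau)W.\tag{5}$$

It remains to bound the *overshoots* $f_t(w_t)-f_t(y_t)$. By convexity each is at most $\sigma_t\eta_t$, which can be positive only in the last round of a line search.

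**A large overshoot exposes a mistake.** Suppose $\tau\sigma_t\eta_t>4h_k$. Since $\sigma_t\le1$ and $h_k\ge1/(2T)$, we have

$$\rho(\ell)\ge\sigma_t\rho(\ell)>4h_k>1/T.$$

Thus $t$ is not the first round of its line search, and $|\ell-\mu_k|\ge\rho(\ell)>0$.

If $\mu_k<\ell$, then $y_t=\gamma(\ell)\notin S^k$, so the inside correction is legal. If $\mu_k>\ell$, then $\gamma(\mu_k)\in S^k$, so the outside correction is legal. In this second case $\mu_k-\ell'\ge\rho(\ell)-\rho(\ell)/\tau\ge\rho(\ell)/2$, and therefore

$$\langle g_t,\gamma(\mu_k)-w_t\rangle=\sigma_t(\mu_k-\ell')>2h_k.\tag{6}$$

**Many mistakes require movement.** Consider one complete run of $E^k$, with corrections in rounds $t_0<\dots<t_M$, where $M=M(h_k)$. Put $I=[t_0-1,t_M]$. Round $t_0-1$ lies in the same line search as $t_0$, so these intervals are disjoint for different runs of $E^k$.

Let $\mathcal K$ be the convex hull of $y_{t_0},\dots,y_{t_M}$. It contains every inside correction of the run. By Lemma 1, some outside correction, say in round $t$, is within distance $h_k$ of $\mathcal K$. By (6), the affine function $\langle g_t,\cdot-w_t\rangle$ exceeds $h_k$ somewhere on $\mathcal K$. It therefore does so at some anchor $y_{t'}$ with $t'\in I$. Convexity, (2) and (3) now give

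$$\begin{aligned}h_k&<f_t(y_{t'})-f_t(w_t)\\&=\big[f_t(y_{t'})-f_{t'}(y_{t'})\big]+\big[f_{t'}(y_{t'})-f_t(y_t)\big]+\big[f_t(y_t)-f_t(w_t)\big]\le4\omega(I).\end{aligned}$$

So $E^k$ has at most $12W/h_k$ complete runs. Its total number of corrections is

$$N_k\le13\,(M(h_k)+1)\,W/h_k.$$

**Summing the overshoots.** Call a line search *short* if it lasts at most $\tau$ rounds, and *long* otherwise. In a short line search, $\ell\le1/T$ and $\rho(\ell)=1/T$ throughout. Short line searches therefore contribute at most $1$ in total.

There are at most $n/\tau$ long line searches. Every number $o\le1$ satisfies

$$o\le4h_K+\sum_{k=1}^K4h_k\,\mathbf 1\{o>4h_k\}.$$

Applying this to $o=\tau\sigma_t\eta_t$ bounds the contribution of the long line searches by

$$\frac{4h_Kn}{\tau^2}+\frac4\tau\sum_{k=1}^Kh_kN_k\le\frac{4h_Kn}{\tau^2}+\frac{CW}\tau\,h_K^{-(d-1)/2}\log^2T.$$

By the choice of $K$, we have $h_K\le1/T+\tau^{-4/(d-1)}$ and $h_K^{-(d-1)/2}\le C\tau^2$. Adding (5), where $L(\tau)\le C\tau\log^3T$, proves the theorem. ∎

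### 5.2 Proof of Theorem 2

Only the bound for long line searches changes. Let $I$ be a complete cycle, and fix $r\in I$. By (2) and (4), every anchor $y_{t}$ with $t\in I$ has $f_r(y_{t})\le f_r^*+6\omega(I)+2/T$. By strong convexity of $f_r$, any two such anchors are within distance $C\sqrt{(\omega(I)+1/T)/\lambda}$.

Consider a line search in $I$ that starts at $y$ and ends in round $t$. Since $\rho(\ell)\le1/T+\ell$ and $\sigma_t\le\|z-y\|$,

$$\sigma_t\eta_t\le\frac{1/T+\|y_t-y\|}{\tau}.$$

There are at most $n/\tau$ long line searches, and each cycle contains at most $\kappa$ of them. By Cauchy–Schwarz and (2), their total overshoot is at most

$$\kappa+1+\frac C\tau\sqrt{\frac{n\kappa W}{\lambda\tau}}\le C\Big(\kappa\tau W+\frac n{\lambda\tau^4}\Big),$$

where the first term $\kappa$ covers an incomplete last cycle. Adding (5) and the short line searches finishes the proof. ∎

### 5.3 Proof of Theorem 3

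Here $C$ may depend on $C_0$, but not on $C_*$. Let $W=1+V_T$. If $W>2^J$ the claim is trivial, so let $s\le J$ be the least index with $2^s\ge W$. The definitions give

$$2(T/2^j)^a\le\tau_j\le4(T/2^j)^a,\qquad R_j\le8T,\qquad 2^jb_j\le CR_j\log^4T,\tag{7}$$

and $R_s\le2R_j$ for $j\ge s$. Since $R_s\le8T^aW^{1-a}$, it suffices to bound the regret by $\tilde O(R_s)$.

**Accuracy of the audits.** Condition on the history before stage $i$, and imagine that the stage continues to round $T$ regardless of the tests. For a $j$-slot $I$, let $X_I\in[0,b_j]$ be the regret on the rounds of $I$ owned by copies of index below $j$. Let $V(I)$ be the variation within $I$, and let $\chi_I$ indicate that $\mathcal A_j$ is awake. The numbers $X_I$ do not depend on the coins of $\mathcal A_j$.

A complete awake slot contains a complete cycle of $\mathcal A_j$. Lemma 2(2) then gives $|\hat f_I-f_t^*|\le V(I)+1/T$ for all $t\in I$. Consequently

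$$|\hat X_I-X_I|\le\varepsilon_I:=b_j\min\{1,\ V(I)+1/T\},\qquad\sum_I\varepsilon_I\le b_jW.$$

For fixed numbers $x_I\in[0,b_j]$, Markov's inequality applied to $\exp(\pm\sum_I\chi_Ix_I/b_j)$ shows that, with probability at least $1-2T^{-8}$,

$$\frac{q_j}2\sum_Ix_I-8b_j\log T\le\sum_I\chi_Ix_I\le2q_j\sum_Ix_I+8b_j\log T.\tag{8}$$

Take a union bound over all $i$ and $j$, all initial segments of the slots, and the three choices $x_I=X_I$, $x_I=\varepsilon_I$ and $x_I=|I|$. With probability at least $1-1/T$, (8) holds in all these cases. We assume this from now on.

**Regret of a stage $i\le s$.** By (8) with $x_I=|I|$ and by (7), the number $n_j$ of steps taken by $\mathcal A_j$ satisfies $2^jn_j/T\le2^{i+1}+C\log^5T$. Passing to a subsequence does not increase the variation. So for $j\ge s$, (1) bounds the regret on those steps by

$$C_0\,\tau_j\big(W+2^jn_j/T\big)\log^3T\le CR_s\log^8T.$$

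The regret on the sleeping rounds of any one copy is at most the regret of $\mathcal A_i$ plus $2V_T$. Let $Y_i$ be the regret in stage $i$ on rounds owned by copies of index below $s$. The regret of the whole stage is then at most

$$C\big(Y_i\log T+R_s\log^9T\big).\tag{9}$$

**Stage $s$ never ends.** We have $Y_s=0$. For $j>s$, (8) and (9) give

$$\sum_I\chi_I\hat X_I\le2q_j\big(CR_s\log^9T+b_jW\big)+16b_j\log T\le Cq_jR_j\log^9T.$$

The last step uses $W\le2^j$, $1/q_j\le2^j$ and (7). No test fires if $C_*$ is large enough.

**Earlier stages are cheap.** Let $i<s$, and sum over all $s$-slots of stage $i$ except the last. The test has not fired by the end of these slots, so (8) gives

$$\frac{q_s}2\sum_IX_I\le C_*q_sR_s\log^9T+2q_sb_sW+16b_s\log T.$$

The last slot adds at most $b_s$ to $Y_i$. Hence $Y_i=\tilde O(R_s)$ by (7). Summing (9) over at most $J+1$ stages proves the theorem. ∎

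### 5.4 Proof of Theorems 5, 6 and 7

We construct hard losses on $\mathbb R^d$ and then transfer them to $\Omega$.

**The construction.** Let $m=d-1\ge2$, and write $w=(x,\xi)\in\mathbb R^m\times\mathbb R$. For $p\in\mathbb R^m$, define

$$H(w)=\xi-\|x\|^2,\qquad D_p(w)=H(w)+\|x-p\|^2.$$

The function $H$ is the height above a paraboloid, and it is concave. The function $D_p$ is the height above the tangent plane at $p$, and it is affine.

For an even integer $Q\ge2$, put

$$\delta=2^{-Q},\qquad\mathcal P=\delta\mathbb Z^m\cap[0,1)^m,\qquad\tau=2^{mQ/2},\qquad h=\frac{\delta^2}8=\frac{\tau^{-4/m}}8.$$

Then $|\mathcal P|=\tau^2$. We will choose $Q$ so that $\tau^3\le T$.

Each grid point $p$ will carry a hidden wall, and we need an objective that pulls the learner toward it. The function $D_p$ does this, but switching between neighboring functions $D_p$ costs variation of order $\sqrt h$. The next lemma reduces the average cost to order $\Gamma h$.

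**Lemma 3.** There are convex functions $\psi_p$ on $\mathbb R^d$, for $p\in\mathcal P$, with the following properties.

1. $\psi_p\ge\max\{0,D_p\}$, and $\psi_p(p,\|p\|^2+b)=b$ for all $b\in[0,h]$.
2. On the ball of radius $4d$, the values and Lipschitz constants of the $\psi_p$ are at most $C$.
3. For some cyclic order of $\mathcal P$, the sum of $\sup_{\mathbb R^d}|\psi_p-\psi_{p'}|$ over consecutive pairs is at most $C\Gamma\tau^2h$.

Divide time into *periods* of $\tau^3$ rounds. At the start of each period, draw independent numbers $\beta_p$, for $p\in\mathcal P$, uniformly from $[0,h]$. Let

$$\Phi=\max\Big\{0,\ -2H,\ \max_{p\in\mathcal P}(\beta_p-D_p)\Big\}.$$

The period consists of one *block* of $\tau$ rounds for each $p$, in the order given by Lemma 3. The loss throughout block $p$ is the convex function

$$F=\Phi+\psi_p/\tau^2.$$

Redrawing the $\beta_p$ changes $\Phi$ by at most $h$. By Lemma 3(3), each period contributes variation at most $C\Gamma h$.

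At the point $(p,\|p\|^2+\beta_p)$ we have $H=D_p=\beta_p$, and $D_{p'}\ge\delta^2>h$ for $p'\ne p$. So $\Phi=0$ and $F=\beta_p/\tau^2$ there. Everywhere,

$$F-\frac{\beta_p}{\tau^2}\ge\Phi+\frac{D_p-\beta_p}{\tau^2}\ge\Big(1-\frac1{\tau^2}\Big)\Phi\ge\frac\Phi2\ge0.\tag{10}$$

Thus this point is a minimizer, and the left side of (10) is the regret of a play. The minimizer has norm at most $2d$.

**What a query reveals.** Say that $w$ *touches* $p$ if

$$D_p(w)+\max\{0,-2H(w)\}\le h.$$

The left side equals $|H(w)|+\|x-p\|^2$. Since $\sqrt h<\delta/2$, a point touches at most one $p$. If $w$ does not touch $p$, then $\beta_p-D_p<\max\{0,-2H\}$ near $w$, so $\beta_p$ does not affect the germ of $F$ at $w$.

When $w_t$ touches $p$, we tell the learner whether $\beta_p\ge D_p(w_t)$, and if so we *reveal* $\beta_p$. This information determines the germ of $F$ at $w_t$, so it suffices to treat learners who receive it.

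Given the past and the learner's random seed, the unrevealed $\beta_p$ are independent, and each is uniform on an interval $[0,u_p]$. Here $u_p$ is the minimum of $h$ and the values of $D_p$ at the earlier plays of the period that touched $p$.

If $w_t$ touches an unrevealed $p$, define its *advance* by

$$e_t=\big(u_p-\max\{D_p(w_t),0\}\big)_+.$$

Otherwise put $e_t=0$. Let $A_p$ be the total advance on $p$ during the period, and let $A=\mathbb E\sum_pA_p$.

**Advancing is costly.** If $e_t>0$, then conditionally on the past and on $w_t$,

$$\mathbb E\,\Phi(w_t)\ge\mathbb E\big(\beta_p-(u_p-e_t)\big)_+=\frac{e_t^2}{2u_p}\ge\frac{e_t^2}{2h}.$$

By (10) and Cauchy–Schwarz, the expected regret of the period is at least

$$\frac{A^2}{4h\tau^3}.\tag{11}$$

**Not advancing is costly.** We claim that each round of block $p$ has regret at least $(h-A_p-\beta_p)/\tau^2$. There are three cases.

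- If $\beta_p$ is revealed at some time in the period, the advances telescope to give $h-A_p\le\beta_p$. The claim holds because the regret is nonnegative.
- If $\beta_p$ is never revealed and $w_t$ touches $p$, then $\tau^2F(w_t)\ge D_p(w_t)\ge h-A_p$.
- If $w_t$ does not touch $p$, then $\tau^2F(w_t)\ge\max\{0,-2H(w_t)\}+D_p(w_t)>h$.

Summing over the $\tau^2$ blocks, the expected regret of the period is at least

$$\frac{\tau^2h/2-A}{\tau}.\tag{12}$$

Use (11) if $A\ge\tau^2h/4$, and (12) otherwise. In both cases the period has expected regret at least $h\tau/64$. Since $\tau^3\le T$, over the whole horizon we have

$$\text{variation}\le\frac{C\Gamma hT}{\tau^3},\qquad\mathbb E[\text{regret}]\ge\frac{hT}{128\,\tau^2}.\tag{13}$$

**Transfer to $\Omega$.** Let $C_1$ bound the values and Lipschitz constants of all the functions $F$ on the ball of radius $4d$. Define

$$\bar F(w)=\begin{cases}\max\{F(w),\ C_1(\|w\|-2d)\}&\text{if }\|w\|\le4d,\\ C_1(\|w\|-2d)&\text{otherwise.}\end{cases}$$

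This function equals $C_1(\|w\|-2d)$ whenever $\|w\|\ge3d$. It is therefore locally convex, hence convex, and it is $C_1$-Lipschitz. It has the same minimum as $F$, attained at the same point, and the variation has not increased.

A play with $\|w\|>3d$ gives no information, and its loss under $\bar F$ is at least $F(0)$. Replacing such plays by the origin turns a learner for $\bar F$ into a learner for $F$ with no larger regret. So (13) also holds for $\bar F$.

Translate $\Omega$ so that it contains a ball of radius $r_0$ about the origin. For $0<r\le r_0/(2d)$, put

$$\tilde f(w)=\frac r{4C_1}\,\bar F(w/r).$$

This function is $\frac14$-Lipschitz, takes values in $[0,\frac12]$ on $\Omega$, and attains its global minimum in $\Omega$. Both quantities in (13) are multiplied by $r/(4C_1)$.

*Convex and exp-concave losses.* Take $r=r_0/(2d)$ and

$$f=-\frac{\log(1-\tilde f)}{\max\{1,\alpha\}}.$$

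Then $e^{-\alpha f}=(1-\tilde f)^{\min\{1,\alpha\}}$ is concave. The derivative of $y\mapsto-\log(1-y)$ lies in $[1,2]$ on $[0,\frac12]$. So $f$ is $1$-Lipschitz, and the regret and variation change only by constant factors. With $1/a=3+4/m$, that is, with $a=a_d$, we obtain

$$V_T\le C\Gamma T\tau^{-1/a},\qquad\mathbb E\big[\text{D-Regret}(T)\big]\ge cT\tau^{1-1/a}.\tag{14}$$

*Strongly convex losses.* Take $f=\tilde f+\frac\lambda2\|w\|^2$ and $r=c_1h/\tau^2$, where $c_1$ is a small constant. The quadratic term does not change the variation. It lowers the regret by at most $\frac\lambda2(2dr)^2\le d^2r^2$ per round. For small $c_1$, this is at most half of the average regret $rh/(512C_1\tau^2)$ guaranteed by (13). Hence (14) holds with $1/a=5+8/m$, that is, with $a=\frac{d-1}{5d+3}$.

**Choice of $Q$.** In either case, take the least even $Q\ge2$ for which the variation bound in (14) is at most $V$. Consecutive values of $\tau$ differ by the factor $2^m$, and $V\le T$, so $\tau\le C(\Gamma T/V)^a$. Since $a<1/3$ and $V\ge1$, we have $\tau^3\le T$ for large $T$, as required. Now (14) gives

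$$\mathbb E\big[\text{D-Regret}(T)\big]\ge cT(\Gamma T/V)^{a-1}\ge c\,T^aV^{1-a}/\Gamma.$$

The random losses are independent of the learner, so some fixed realization satisfies the same bound. ∎

## 6. Conclusions and Future Work

With exact first-order feedback at the played point, the minimax dynamic regret of convex losses is $T^{a_d}V_T^{1-a_d}$ up to logarithms, in every fixed dimension other than two. It can be attained without knowing $V_T$, and for $d\ge3$ exp-concavity does not improve it. The exponent reflects the number of halfspaces needed to approximate a convex body.

Two cases remain open. For $d=2$, our bounds are $\Omega(V_T)$ and $\tilde O(T^{1/7}V_T^{6/7})$. The lower bound construction fails there because the sum at the end of Appendix C grows geometrically. For strongly convex losses, we have determined the exponent only in the limit of large $d$.

## Appendix A. Proof of Lemma 1

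We use the following theorem of Dudley (1974). For every convex body contained in a ball of radius $2$ and every $\epsilon\in(0,1]$, there is an intersection of at most $C\epsilon^{-(d-1)/2}$ halfspaces that contains the body and lies within distance $\epsilon$ of it. For $d=1$, two halfspaces suffice.

Apply this with $\epsilon=h/2$ to the $(h/2)$-neighborhood of $\mathcal K$. We obtain $N\le Ch^{-(d-1)/2}$ inequalities $\langle u_i,w\rangle\le b_i$ with unit normals. Points of $\mathcal K$ satisfy each of them with slack at least $h/2$. Every point farther than $h$ from $\mathcal K$ violates one of them. Since $\Omega$ lies in the unit ball, we may discard those with $b_i\ge1$.

Replace $u_i$ by a net point within $h/8$ of it, and replace $b_i$ by a multiple of $h/4$ within $h/8$ of $b_i-h/4$. The new inequalities belong to $\mathcal H$, and they still hold on $\mathcal K$. Any point of $\Omega$ that violated an old inequality violates its replacement. Call the new inequalities *relevant*.

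A relevant weight is never set to zero. Each outside correction doubles at least one relevant weight, and a weight is doubled only while it is at most $|\mathcal H|$. So there are at most $N(1+\log_2|\mathcal H|)$ outside corrections.

The total weight starts at $|\mathcal H|$. An outside correction adds at most $|\mathcal H|$, and an inside correction removes more than $|\mathcal H|$. Hence inside corrections cannot outnumber outside corrections. The total number of corrections is at most $2N(1+\log_2|\mathcal H|)$. ∎

## Appendix B. Proof of Lemma 2

For the first part, classify the steps of a line search by their starting position $\ell$. Record a nearest point $\mu_k$, the side of it on which $\ell$ lies, and which of the ranges

$$[0,1/T],\quad(1/T,2/T],\quad\dots,\quad(2^{J-1}/T,2^J/T]$$

contains $|\ell-\mu_k|$. There are at most $2(J+1)^2$ classes. The positions in one class lie in an interval whose length is at most $\rho(\ell)$ for each of them. Every step but the last advances by $\rho(\ell)/\tau$, so a class contains at most $\tau+1$ steps. A line search therefore lasts at most $3\tau(J+1)^2$ rounds.

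For the second part, note that the last round $t$ of a line search has $\sigma_t>0$ or $\ell'=1$. Thus $\langle g_t,w_t-z\rangle=-(1-\ell')\sigma_t\le0$, and

$$f_t(w_t)-f_t(u)\le\langle g_t,w_t-u\rangle\le\langle g_t,z-u\rangle.$$

If one of these subgradients is zero, we are done. Otherwise we use the theorem of Grünbaum (1960): a halfspace whose boundary passes through the centroid of a convex body contains between $1/e$ and $1-1/e$ of its volume.

After $\kappa$ cuts, $U$ has volume less than $T^{-d}\operatorname{vol}(\Omega)$. So some point $u'$ of the set $u+(\Omega-u)/T\subseteq\Omega$ has been removed. At the cut that removed it, $\langle g_t,z-u'\rangle<0$, and therefore $\langle g_t,z-u\rangle\le\|u'-u\|\le1/T$. ∎

## Appendix C. Proof of Lemma 3

For $0\le j\le Q$, let $\delta_j=2^j\delta$ and $\theta_j=2-\frac1{j+1}$. Let $p^{(j)}$ be $p$ rounded down to the grid $\delta_j\mathbb Z^m$. Then $p^{(0)}=p$ and $p^{(Q)}=0$. Both $\|p-p^{(j)}\|$ and $\|p^{(j)}-p^{(j+1)}\|$ are at most $\sqrt m\,\delta_j$. Define

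$$\psi_p=\max\Big\{-2H,\ D_p,\ \max_{1\le j\le Q}\theta_j\big(D_{p^{(j)}}-d\,\delta_j^2\big)\Big\}.$$

We call $D_p$ the term of level $0$, and the term containing $\theta_j$ the term of level $j$.

Convexity and the second property are immediate. We have $\psi_p\ge D_p$ and $\psi_p\ge\max\{-2H,H\}\ge0$. At $(p,\|p\|^2+b)$ we have $H=D_p=b$ and $D_{p^{(j)}}\le h+m\delta_j^2\le d\,\delta_j^2$. This proves the first property.

For the third property, we first show that if $p$ and $p'$ have the same rounding at level $j\ge1$, then

$$\sup_{\mathbb R^d}|\psi_p-\psi_{p'}|\le Cj^4\delta_j^2.\tag{15}$$

Suppose $\psi_p(w)>\psi_{p'}(w)$. The two functions share the term $-2H$ and all terms of level at least $j$. So the maximum defining $\psi_p(w)$ is attained at a level $i<j$. Put $D=D_{p^{(i)}}(w)$. Then $0<\psi_p(w)\le\theta_iD\le2D$.

It follows that $-2H(w)\le2D$, and so $\|x-p^{(i)}\|^2=D-H(w)\le2D$. Hence

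$$D_{p^{(i+1)}}(w)\ge D-2\|x-p^{(i)}\|\,\|p^{(i)}-p^{(i+1)}\|\ge D-2\sqrt{2mD}\,\delta_i.$$

The term of level $i+1$ is at most $\psi_p(w)\le\theta_iD$. Using $\theta_{i+1}\le2$, we get

$$\frac D{(i+1)(i+2)}=(\theta_{i+1}-\theta_i)D\le4\sqrt{2mD}\,\delta_i+8d\,\delta_i^2.$$

Therefore $D\le C(i+1)^4\delta_i^2$. Since $\psi_{p'}\ge0$, we have $\psi_p(w)-\psi_{p'}(w)\le2D$. By symmetry, (15) follows.

Now order $\mathcal P$ so that, at every level, points with the same rounding are consecutive. For each cyclically consecutive pair, apply (15) at the first level $j$ where the two roundings agree. At most $\tau^22^{-m(j-1)}$ pairs have different roundings at level $j-1$. The sum is thus at most

$$C\sum_{j=1}^Q\tau^22^{-m(j-1)}\,j^4\,4^j\delta^2\le C\tau^2h\sum_{j=1}^Qj^4\,2^{-(m-2)j}.$$

The last sum is bounded when $m\ge3$. When $m=2$, it is at most $Q^5\le C\log^5T$, because $\tau^3\le T$. ∎
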